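# On the Feedback Needed for Generalized Eigenvector Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a good shift and a warm start, the Riemannian method of Xu and Li (2021) finds a leading generalized eigenvector of a symmetric pair $(\mathbf A,\mathbf B)$ with $O(\sqrt{\kappa/\Delta}\log\frac1\epsilon)$ matrix-vector products. Here $\kappa$ bounds the condition number of $\mathbf B\succ0$ and $\Delta$ is the relative eigengap. The method is steered by scalars, such as Rayleigh quotients, that it reads from its iterates. We determine how much of this feedback is needed. Consider algorithms that form products and linear combinations in exact arithmetic and learn at most $b$ bits about the matrices. Suppose that the leading eigenvalue lies in $[1-\Delta,1]$, the other eigenvalues lie in $[0,1-2\Delta]$, and the start is within $45^\circ$ of the leading eigenspace. For $\kappa\ge2$, $\Delta\le\frac18$ and $\epsilon\le\frac1{50}$, the number of products needed in the worst case over all dimensions is

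$$\Theta\Big(\sqrt{\frac\kappa\Delta}\,\log\frac1\epsilon+\frac{\sqrt\kappa}{b+1}\log^2\frac1\epsilon\Big).$$

In particular, no method without feedback converges linearly on this class, even if it is randomized. The lower bound rests on a determinant inequality for two non-commuting operators. The upper bound is attained by a momentum iteration whose inner solves are warm-started by a fixed linear filter.

**Keywords:** Generalized Eigenvalue Problem, Lower Bound, Oblivious Algorithms, Warm Start, Matrix-vector Complexity

## 1. Introduction

Many tasks in data analysis and engineering, including canonical correlation analysis (CCA), reduce to

$$\max_{\mathbf x\in\mathbb R^n:\ \mathbf x^\top\mathbf B\mathbf x=1}\ \tfrac12\,\mathbf x^\top\mathbf A\mathbf x, \tag{1}$$

where $\mathbf A$ is symmetric and $\mathbf B$ is positive definite. When only products with the two matrices are available, most solvers use two nested loops. Write $L=\log\frac1\epsilon$. The outer loop takes a number of steps proportional to $L$, and each step solves a linear system. If every system is solved from scratch to the final accuracy, the cost grows as $L^2$.

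Xu and Li (2021) obtain the rate $O(\sqrt{\kappa/\Delta}\,L)$ with an inexact Riemannian gradient method under shift-and-invert preconditioning. They avoid the second factor of $L$ by starting each inner solve at the current iterate scaled by a Rayleigh quotient. The coefficients of the method thus keep depending on the data after the shift has been found.

For the standard problem this dependence can be removed. Once the eigenvalues have been located, a fixed Chebyshev polynomial in $\mathbf A$ converges at the optimal rate and uses no inner products. We ask whether the result for Problem (1) can be improved in the same way, and show that it cannot.

Let $Q_b(\kappa,\Delta,\epsilon)$ be the number of products needed by algorithms that receive at most $b$ bits of feedback. Section 3 gives the definition. It assumes a warm start and known intervals for the eigenvalues, and it takes the worst case over all dimensions.

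**Theorem 1** *For $\kappa\ge2$, $0<\Delta\le\frac18$, $0<\epsilon\le\frac1{50}$ and every integer $b\ge0$,*

$$Q_b(\kappa,\Delta,\epsilon)=\Theta\Big(\sqrt{\frac\kappa\Delta}\,L+\frac{\sqrt\kappa\,L^2}{b+1}\Big),$$

*with absolute constants. The lower bound allows randomization and arbitrary feedback bits. The upper bound is deterministic, and its bits come from rounding Rayleigh quotients.*

The theorem has three consequences.

- Without feedback, the cost is quadratic in $L$. No predetermined choice of step-sizes, momentum, inner tolerances or warm starts avoids this.
- The rate of Xu and Li is attainable exactly when $b+1=\Omega(\sqrt\Delta\,L)$.
- The quadratic term does not involve the gap. Nesting two Chebyshev iterations with accurate inner solves costs at least order $\sqrt{\kappa/\Delta}\,L^2$. Our algorithm reaches $O(\sqrt{\kappa/\Delta}\,L)$ without feedback whenever $L\le\Delta^{-1/2}$, and only $O(L/\sqrt\Delta)$ of its products involve $\mathbf A$.

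Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. Related Work

**Generalized eigensolvers** Wang et al. (2016) and Allen-Zhu and Li (2017) carried the shift-and-invert analysis of Garber et al. (2016) over to CCA and Problem (1), with polylogarithmic dependence on $1/\epsilon$. Ge et al. (2016) obtained linear convergence by scaling the warm start with a Rayleigh quotient. Xu and Li (2021) combined linear convergence with square-root dependence on the gap. The number of inner iterations in inexact inverse iteration was studied by Golub and Ye (2000) and Freitag and Spence (2007). These works analyze particular methods.

**Lower bounds** The Chebyshev lower bound goes back to Nemirovski and Yudin (1983). For randomized algorithms, Simchowitz et al. (2018) proved that the standard problem needs $\Omega(\log n/\sqrt\Delta)$ products in high dimension. Dereziński et al. (2026), building on Chewi et al. (2024), proved $\Omega(\sqrt\kappa\,L)$ for positive definite linear systems; see also Shamir (2026). The first term of Theorem 1 is a bound of this familiar kind. Arjevani and Shamir (2016) studied oblivious optimization methods through univariate polynomial approximation. We know of no earlier lower bound for the gapped Problem (1) that is superlinear in $L$.

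**Non-commutative tools** Bounding the size of a program by the dimension of a space of partial derivatives is the idea behind Nisan (1991). The product vectors of Section 4.1 are the known eigenvectors of the backward shifts on Fock space (Davidson and Pitts, 1999). The operators $\mathbf U_0,\mathbf U_1$ of Section 4.2.1 are a Möbius transform of those shifts, of the kind introduced by Voiculescu (1985).

**Momentum and prediction** Power iterations with momentum were analyzed by Xu et al. (2018), and under noise by Aguié et al. (2026). Our outer loop uses the momentum of Nesterov (2004) with coefficient one. Extrapolating earlier solutions is a standard way to warm-start a sequence of linear systems (Austin et al., 2021). Our filter is designed in the spirit of noise shaping (Güntürk, 2003).

## 3. Programs and Feedback

Let $\lambda_1\ge\dots\ge\lambda_n$ be the generalized eigenvalues, and let $p$ be the multiplicity of $\lambda_1$. Put $\beta=1-2\Delta$. We assume throughout that $\kappa\ge2$, $0<\Delta\le\frac18$ and

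$$\mathbf I\preceq\mathbf B\preceq\kappa\mathbf I,\qquad 1-\Delta\le\lambda_1\le1,\qquad 0\le\lambda_i\le\beta\quad(i>p). \tag{2}$$

This promise plays the role of a given shift, since it locates $\lambda_1$ at the scale of the gap.

Angles are measured in the $\mathbf B$-inner product, and $\|\cdot\|$ without a subscript is Euclidean. Let $\mathbf\Pi$ be the $\mathbf B$-orthogonal projector onto the leading eigenspace, and let $\theta(\mathbf x)$ be the angle between $\mathbf x$ and that space. An *input* is a triple $(\mathbf A,\mathbf B,\mathbf x_0)$ that satisfies (2) and $\cos^2\theta(\mathbf x_0)\ge\frac12$. An output $\mathbf y$ is *successful* if $\mathbf y\ne0$ and $\sin^2\theta(\mathbf y)\le\epsilon$.

A *program* of length $k$ computes

$$\mathbf r_j=\mathbf M_j\Big(\mathbf g_j+\sum_{i<j}c_{ji}\mathbf r_i\Big)\quad(j=1,\dots,k),\qquad \mathbf y=\mathbf g_0+\sum_{i\le k}c_i\mathbf r_i. \tag{3}$$

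The choices $\mathbf M_j\in\{\mathbf A,\mathbf B\}$, the vectors $\mathbf g_j$ and all coefficients are fixed in advance.

A *$b$-bit algorithm* sees $n,\kappa,\Delta,\epsilon,\mathbf x_0$ and a random seed, and performs steps of the form (3). At any time it may ask a yes/no question about the matrices or the computed vectors, up to $b$ questions in total. Its choices depend on $(\mathbf A,\mathbf B)$ only through the answers. For fixed $n$, $\mathbf x_0$ and seed, it therefore runs one of at most $2^b$ programs. We call it *oblivious* if $b=0$.

We define $Q_b(\kappa,\Delta,\epsilon)$ as the least $k$ for which some $b$-bit algorithm uses at most $k$ products and succeeds with probability at least $\frac12$ on every input of every dimension.

For example, an inexact power method with a cold-started, fixed-coefficient inner solver is oblivious, because its normalizations do not affect directions. A method that reads $r$ inner products, each rounded to $q$ bits, has $b=rq$.

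**Remark** If $\mathbf A$ and $\mathbf B$ commute, feedback is unnecessary. The matrix $\beta\mathbf B-\mathbf A$ then has eigenvalues at most $-\Delta$ on the leading eigenspace and in $[0,\kappa]$ on its complement. A Chebyshev polynomial of degree $O(\sqrt{\kappa/\Delta}\,L)$ in this matrix, applied to $\mathbf x_0$, succeeds. The second term of Theorem 1 must therefore come from non-commuting pairs.

## 4. Lower Bound

We build the hard pairs on an infinite binary tree and truncate them in the proof.

### 4.1 Construction

Let $\mathcal F$ be the real Hilbert space with an orthonormal basis $\{\mathbf e_w\}$ indexed by the finite words over $\{0,1\}$. Write $\mathbf e$ for the basis vector of the empty word. For $i\in\{0,1\}$, the isometry $\mathbf S_i\mathbf e_w=\mathbf e_{iw}$ adds a first letter.

Define $a\in(0,1)$ and $\delta$ by

$$\Big(\frac{1+a}{1-a}\Big)^2=\frac{3\kappa}4,\qquad \delta=1-a^2,$$

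and let $\tau$ be the small absolute constant of Lemma 3 below. For a parameter $u\in[1.4,1.45]$, set $\omega=\tau^2u$ and

$$z_0=\frac a{1-\delta\omega},\qquad z_1=\frac{\tau\sqrt\delta\,u(1-\omega)}{1-\delta\omega},\qquad \frac1{\ell_u}=1-\omega-\frac{1-\delta\omega}{u(1-\omega)}.$$

The hard pairs $(\mathbf A_u,\mathbf B)$ are given, up to a common scaling, by

$$\begin{aligned}
\mathbf B&=(\mathbf I-a\mathbf S_0)(\mathbf I-a\mathbf S_0)^\top-\tau\delta^{3/2}(\mathbf S_1+\mathbf S_1^\top),\\
\mathbf H_u&=\delta\,\mathbf S_1\mathbf S_1^\top+\delta\ell_u(1-\omega)\,\mathbf e\mathbf e^\top,\\
\mathbf A_u&=(1-4\Delta)\mathbf B+\Delta\mathbf H_u .
\end{aligned} \tag{4}$$

They differ from one another in a single diagonal entry. Their leading eigenvectors will be

$$\mathbf x_u=\sum_w z_0^{|w|_0}z_1^{|w|_1}\,\mathbf e_w,$$

where $|w|_i$ counts the letters $i$ in $w$. The *depth-$h$ truncation* of an operator is its principal submatrix on the words of length at most $h$.

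### 4.2 Analysis

#### 4.2.1 Potential Function

Let $\mathbf N_i$ delete a *last* letter $i$. That is, $\mathbf N_i\mathbf e_{wi}=\mathbf e_w$, and $\mathbf N_i$ sends all other basis vectors to zero. These operators appear only in the analysis. Define

$$\mathbf U_0=(a\mathbf I-\mathbf N_0)(\mathbf I-a\mathbf N_0)^{-1},\qquad \mathbf U_1=\sqrt\delta\,\mathbf N_1(\mathbf I-a\mathbf N_0)^{-1},$$

$$\mathbf X=\mathbf U_0+\tau\,\mathbf U_1(a\mathbf I-\mathbf U_0).$$

Call a subspace $\mathcal W\subset\mathcal F$ *stable* if it is finite-dimensional, consists of finitely supported vectors, and is invariant under $\mathbf N_0$ and $\mathbf N_1$. Our potential is the determinant of $\mathbf X$ on a stable subspace. It always equals $a^{\dim\mathcal W}$. On the other hand, $\mathbf X$ annihilates every $\mathbf x_u$, so the determinant must be tiny if $\mathcal W$ approximates many of these vectors.

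#### 4.2.2 Main Results

**Theorem 2** *Under the assumptions of Theorem 1, there is an absolute constant $c>0$ such that*

$$Q_b(\kappa,\Delta,\epsilon)\ge c\Big(\sqrt{\frac\kappa\Delta}\,L+\frac{\sqrt\kappa\,L^2}{b+1}\Big).$$

The proof uses four lemmas. The first describes the hard pairs.

**Lemma 3** *There is an absolute constant $\tau\in(0,\frac1{28}]$ such that the following hold for all $\kappa\ge2$ and $u,u'\in[1.4,1.45]$.*

1. *$\mathbf B$ is positive definite with condition number at most $\kappa$, and $\|\mathbf v\|_{\mathbf B}\ge\frac\delta3\|\mathbf v\|$ for all $\mathbf v$.*
2. *$\mathbf x_u\in\mathcal F$ and $\|\mathbf x_u\|_{\mathbf B}\le2\delta\|\mathbf x_u\|$. The squared cosine between $\mathbf x_u$ and $\mathbf x_{u'}$ is at least $\frac34$.*
3. *$\mathbf H_u\mathbf x_u=\ell_u\mathbf B\mathbf x_u$ with $\ell_u\in(3.2,3.6)$. This eigenvalue is simple, and the rest of the spectrum of $(\mathbf H_u,\mathbf B)$ lies in $[0,2]$.*
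4. *$\mathbf U_1\mathbf x_u=\tau u\,\mathbf x_u$ and $\mathbf X\mathbf x_u=0$.*

The next lemma says that a short program can reach only a translate of a small stable subspace.

**Lemma 4** *Let $\bar{\mathbf A}$ and $\bar{\mathbf B}$ be linear combinations of $\mathbf I,\mathbf S_i,\mathbf S_i^\top,\mathbf S_i\mathbf S_i^\top$ $(i=0,1)$. Fix $h\ge k$ and a program of length $k$. There are a vector $\bar{\mathbf y}$ and a stable subspace $\mathcal W$ with $\dim\mathcal W\le k$ such that, for every real $t$, the output on the depth-$h$ truncation of $(\bar{\mathbf A}+t\mathbf e\mathbf e^\top,\bar{\mathbf B})$ lies in $\bar{\mathbf y}+\mathcal W$.*

The third lemma is the determinant inequality.

**Lemma 5** *We have $\|\mathbf U_1\|\le1$ and $\|\mathbf X\|\le2$. Let $0<\rho<1$. If a stable subspace $\mathcal W$ contains a $q$-dimensional subspace on which $\|\mathbf X\mathbf y\|\le\rho\|\mathbf y\|$, then*

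$$\dim\mathcal W\ge\frac{\sqrt\kappa}{13}\,q\log\frac1\rho .$$

The last lemma is the classical Chebyshev bound, adapted to our model.

**Lemma 6** *For every $b$ and $\epsilon\le\frac1{50}$, we have $Q_b(\kappa,\Delta,\epsilon)\ge\frac1{23}\sqrt{\kappa/\Delta}\,L$.*

**Proof of Theorem 2**

We first find one program that succeeds for $J$ values of $u$, where $J$ is of order $L/(b+1)$. We then show that its outputs give $J-1$ small singular values of $\mathbf X$ on a stable subspace, and apply Lemma 5.

Let $J=\lfloor c_1L/(b+1)\rfloor$, where $c_1$ is an absolute constant chosen in Step 3. If $J<2$, the second term of the bound is $O(\sqrt\kappa L)$ and Lemma 6 suffices. Assume $J\ge2$, and take a $b$-bit algorithm that attains $k=Q_b(\kappa,\Delta,\epsilon)$.

*Step 1: finite inputs.* Let $G=2^{b+1}J$, and let $u$ range over the grid $1.4+\frac i{20G}$, $i=1,\dots,G$. Truncate $(\mathbf A_u,\mathbf B)$ at depth $h\ge k$, and let $\mathbf x_0$ be the restriction of $\mathbf x_{1.4}$ to the same coordinates.

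By Lemma 3 and the min-max principle, all eigenvalues of the truncated $(\mathbf H_u,\mathbf B)$ except the first lie in $[0,2]$. The first tends to $\ell_u$ as $h\to\infty$, because the Rayleigh quotient of the truncated $\mathbf x_u$ does. The infinite pair has a spectral gap, so the angle between the corresponding eigenvector and $\mathbf x_u$ tends to zero.

Fix $h$ so large that, for every grid point, this angle has sine at most $\sqrt\epsilon$, the first eigenvalue lies in $(3.2,3.6)$, and $\cos^2\theta(\mathbf x_0)\ge\frac12$. An eigenvalue $\ell$ of $(\mathbf H_u,\mathbf B)$ corresponds to the eigenvalue $1-4\Delta+\Delta\ell$ of $(\mathbf A_u,\mathbf B)$. Dividing both matrices by the infimum of the spectrum of the untruncated $\mathbf B$ therefore gives $G$ inputs with the same $n$ and $\mathbf x_0$. This scaling changes no angle, and we keep writing $\mathbf B$ for the operator in (4).

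*Step 2: one program.* Some seed succeeds on at least $G/2$ of these inputs. One of its at most $2^b$ programs then succeeds on $J$ grid points $u_1<\dots<u_J$. Let $\mathbf y_j$ be its outputs, and put $\hat{\mathbf x}_j=\mathbf x_{u_j}/\|\mathbf x_{u_j}\|$. By Lemma 4, all $\mathbf y_j$ lie in $\bar{\mathbf y}+\mathcal W$ for a stable $\mathcal W$ of dimension at most $k$.

The sine between $\mathbf y_j$ and $\hat{\mathbf x}_j$ is at most $2\sqrt\epsilon$. Parts 1 and 2 of Lemma 3 thus give scalars $\gamma_j$ with

$$\|\gamma_j\mathbf y_j-\hat{\mathbf x}_j\|\le\frac3\delta\cdot2\sqrt\epsilon\,\|\hat{\mathbf x}_j\|_{\mathbf B}\le12\sqrt\epsilon . \tag{5}$$

*Step 3: independence of the eigenvectors.* Let $\mathbf x=\sum_j\xi_j\hat{\mathbf x}_j$. By part 4 of Lemma 3,

$$\xi_i\hat{\mathbf x}_i=\prod_{j\ne i}\frac{\mathbf U_1-\tau u_j\mathbf I}{\tau(u_i-u_j)}\ \mathbf x .$$

Each numerator has norm at most $2$. Also $|u_i-u_j|\ge\frac{|i-j|}{20G}$ and $\prod_{j\ne i}|i-j|\ge(J-1)!/2^{J-1}$. Using $J^{J-1}/(J-1)!\le e^J$, we obtain

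$$\sum_i|\xi_i|\le J\,\frac{(80G/\tau)^{J-1}}{(J-1)!}\,\|\mathbf x\|\le(C2^b)^J\|\mathbf x\| \tag{6}$$

for an absolute constant $C\ge1$. Choose $c_1$ so small that $(48C2^b)^J\le\epsilon^{-1/4}$ for all $b$ and $\epsilon$.

*Step 4: small singular values.* The coefficient vectors with $\sum_j\xi_j\gamma_j=0$ form a space of dimension at least $J-1$. For these, $\mathbf y=\sum_j\xi_j\gamma_j\mathbf y_j$ lies in $\mathcal W$. By (5) and (6),

$$\|\mathbf y-\mathbf x\|\le\tfrac14\epsilon^{1/4}\|\mathbf x\|.$$

Hence $\|\mathbf y\|\ge\frac34\|\mathbf x\|$, and the map from coefficients to $\mathbf y$ is injective. Since $\mathbf X\mathbf x=0$,

$$\|\mathbf X\mathbf y\|\le2\|\mathbf y-\mathbf x\|\le\epsilon^{1/4}\|\mathbf y\|.$$

Lemma 5 now gives

$$k\ge\dim\mathcal W\ge\frac{\sqrt\kappa}{52}(J-1)L=\Omega\Big(\frac{\sqrt\kappa\,L^2}{b+1}\Big).$$

Together with Lemma 6, this proves the theorem. ■

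**Remark** On the inputs of Step 1, the shift $\sigma=1+\Delta/2$ satisfies $\sigma=\lambda_1+c(\lambda_1-\lambda_2)$ with $c\in[\frac14,\frac32]$. This is the hypothesis of Theorem 7 of Xu and Li (2021). The quadratic cost is therefore not caused by a poor shift.

The dimension of these inputs is at least exponential in $k$. It can be reduced for a deterministic oblivious method whose vectors $\mathbf g_j$ are multiples of $\mathbf x_0$ and whose coefficients do not depend on $n$. Compress the pairs to the span of $\mathbf x_0$, their leading eigenvectors, and all vectors $\mathbf r_j$ from the $G$ runs. This preserves (2), the leading eigenvectors and the runs, and leaves dimension $O(kL)$.

### 4.3 CCA

Under (2) we have $0\preceq\mathbf A\preceq\mathbf B$. The blocks $\mathbf C_{xx}=\mathbf C_{yy}=\mathbf B$ and $\mathbf C_{xy}=\mathbf A$ thus form a covariance matrix. Its canonical correlations are the $\lambda_i$, and its leading canonical vectors are the leading eigenvectors of $(\mathbf A,\mathbf B)$. Theorem 2 therefore applies to $b$-bit CCA algorithms that access the data through products with these three blocks.

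## 5. Upper Bound

We now give an algorithm that matches Theorem 2.

### 5.1 Algorithm

Let $\mathbf M=\beta^{-1}\mathbf B^{-1}\mathbf A$ and

$$s_*=\sqrt{1-\beta/\lambda_1}\in[\sqrt\Delta,\sqrt{2\Delta}],\qquad \zeta_*=1-s_* .$$

With exact solves, the iteration $\mathbf y_t=\mathbf M(2\mathbf y_{t-1}-\mathbf y_{t-2})+\mathbf x_0$ grows like $\zeta_*^{-t}$ along $\mathbf\Pi\mathbf x_0$. A good warm start for step $t$ would be $\mathbf y_{t-1}/\zeta_*$, but $\zeta_*$ is unknown. We instead use a linear predictor that is accurate for all possible $\zeta_*$ at once.

Suppose we have $\hat s\in[\sqrt\Delta,\sqrt{2\Delta}]$ with

$$|\hat s-s_*|\le\eta\sqrt\Delta,\qquad 0<\eta\le\tfrac14 . \tag{7}$$

The midpoint of the interval always satisfies (7) with $\eta=\frac14$, so this requires no feedback. Put $\alpha=1-\hat s$. For an integer $m$, define the coefficients $w_j$ by

$$\phi(\zeta)=\frac{\alpha-\zeta}{1-\alpha\zeta},\qquad w(\zeta)=\alpha^{-m}(1-\zeta)^3\phi(\zeta)^m=1+\sum_{j\ge1}w_j\zeta^j .$$

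The inner solver is Chebyshev iteration on $[1,\kappa]$ with $k_{\rm in}=\lceil\sqrt\kappa(3+m\hat s)\rceil$ steps. Its error operator $\mathbf E$ is a polynomial in $\mathbf B$ of degree $k_{\rm in}$ with constant term one, so $\mathbf P=(\mathbf I-\mathbf E)\mathbf B^{-1}$ is also a polynomial in $\mathbf B$. Since $\alpha\ge e^{-2\hat s}$, the standard Chebyshev estimate gives

$$\|\mathbf E\|_{\mathbf B}\le2e^{-2k_{\rm in}/\sqrt\kappa}\le\alpha^m/81 . \tag{8}$$

**Algorithm 1** Momentum Iteration with Filtered Warm Starts

1. **Input:** pair $(\mathbf A,\mathbf B)$, start $\mathbf x_0$, estimate $\hat s$, integers $m$ and $T$.
2. Set $\mathbf y_{-1}=\mathbf y_{-2}=0$.
3. **for** $t=0,1,\dots,T$ **do**
   - $\mathbf f_t=\beta^{-1}\mathbf A(2\mathbf y_{t-1}-\mathbf y_{t-2})+\mathbf B\mathbf x_0$
   - $\hat{\mathbf y}_t=-\sum_{j=1}^tw_j\mathbf y_{t-j}$
   - $\mathbf y_t=\hat{\mathbf y}_t+\mathbf P(\mathbf f_t-\mathbf B\hat{\mathbf y}_t)$
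4. **Output:** $\mathbf y_T$.

### 5.2 Analysis

The next theorem allows any start with nonzero overlap.

**Theorem 7** *Assume (2), (7), $0<\epsilon<1$ and $\cos\theta(\mathbf x_0)\ge\chi>0$. Set*

$$\Lambda=\log\frac{20}{\chi\sqrt\epsilon},\qquad T=\Big\lceil\frac{2\Lambda}{\sqrt\Delta}\Big\rceil,\qquad m=1+\Big\lceil\frac{7\Lambda}{\log(1/\eta)}\Big\rceil .$$

*Then Algorithm 1 is successful. It uses $O(\Lambda/\sqrt\Delta)$ products with $\mathbf A$, and the total number of products is*

$$O\Big(\sqrt{\frac\kappa\Delta}\,\Lambda+\frac{\sqrt\kappa\,\Lambda^2}{\log(1/\eta)}\Big).$$

For complex $\zeta$, write $s=1-\zeta$ and

$$\mathbf K(\zeta)=\mathbf I-(2\zeta-\zeta^2)\mathbf M,\qquad \mathbf R(\zeta)=s^3\mathbf K(\zeta)^{-1}.$$

On the leading eigenspace, $\mathbf K(\zeta)$ is the scalar $\mu_1(s^2-s_*^2)$, where $\mu_1=\lambda_1/\beta=1/(1-s_*^2)$.

**Lemma 8** *In the open unit disc, the only singularity of $\mathbf K^{-1}$ is a simple pole at $\zeta_*$ on the leading eigenspace, and*

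$$\|\mathbf R(\zeta)\|_{\mathbf B}\le8+\frac{2s_*}{|\zeta-\zeta_*|}.$$

*On each of the circles of radius $r_\pm=\zeta_*\pm s_*/2$ centered at zero, the mean of $\|s^{-1}\mathbf K^{-1}\|_{\mathbf B}$ is at most $4/s_*^2$.*

Near the unit circle the bound on $\mathbf R$ is an absolute constant. This is why the inner accuracy (8) needs no factor of $\Delta$.

**Proof of Theorem 7**

We write $\mathbf y_T$ as a contour integral and compare the filter with one that vanishes exactly at $\zeta_*$. The leading term is then a residue. All norms in this proof are $\mathbf B$-norms, and we scale so that $\|\mathbf x_0\|_{\mathbf B}=1$.

*Step 1: generating function.* The update is $\mathbf y_t=\mathbf E\hat{\mathbf y}_t+\mathbf P\mathbf f_t$. Hence the formal series $\mathbf Y=\sum_{t\ge0}\mathbf y_t\zeta^t$ satisfies

$$\mathbf Y=(1-w)\mathbf E\mathbf Y+(\mathbf I-\mathbf E)\big((2\zeta-\zeta^2)\mathbf M\mathbf Y+s^{-1}\mathbf x_0\big).$$

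Let $\mathbf F=\alpha^{-m}(\mathbf I-\mathbf E)^{-1}\mathbf E$, which has norm at most $\frac1{80}$ by (8). The equation becomes $(\mathbf K+s^3\phi^m\mathbf F)\mathbf Y=s^{-1}\mathbf x_0$, so

$$\mathbf Y=s^{-1}\mathbf K^{-1}\mathbf g,\qquad \mathbf g=(\mathbf I+\phi^m\mathbf F\mathbf R)^{-1}\mathbf x_0 .$$

*Step 2: comparison.* By (7), $|\phi(\zeta_*)|\le|\hat s-s_*|/s_*\le\eta$. Let $\nu=\phi(\zeta_*)^m$ and $\psi=\phi^m-\nu$. Then $\psi\mathbf R$ is analytic in the unit disc. Since $|\psi|\le2$ there, Lemma 8 and the maximum principle give $\|\psi\mathbf R\|_{\mathbf B}\le20$. Thus

$$\tilde{\mathbf g}=(\mathbf I+\psi\mathbf F\mathbf R)^{-1}\mathbf x_0$$

is analytic in the disc, with norm at most $\frac43$.

The value of $\psi\mathbf R$ at $\zeta_*$ is $-\psi'(\zeta_*)s_*^2\mathbf\Pi/(2\mu_1)$. The Schwarz-Pick lemma gives $|\phi'(\zeta_*)|\le1/s_*$, and therefore

$$\|\tilde{\mathbf g}(\zeta_*)-\mathbf x_0\|_{\mathbf B}\le m\eta^{m-1}. \tag{9}$$

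On $|\zeta|\le r_-$, Lemma 8 gives $\|\mathbf R\|_{\mathbf B}\le12$. So $\mathbf g$ is analytic on this closed disc, and there

$$\|\mathbf g-\tilde{\mathbf g}\|_{\mathbf B}=\|(\mathbf I+\phi^m\mathbf F\mathbf R)^{-1}\nu\mathbf F\mathbf R\,\tilde{\mathbf g}\|_{\mathbf B}\le|\nu|\le\eta^m. \tag{10}$$

*Step 3: the residue.* For a vector function $\mathbf v$, define

$$I_\pm[\mathbf v]=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r_\pm}s^{-1}\mathbf K^{-1}\mathbf v\,\frac{d\zeta}{\zeta^{T+1}},\qquad Z=\frac{\zeta_*^{-T-1}}{2\mu_1s_*^2}\ge\frac{\zeta_*^{-T}}{2s_*^2}.$$

Cauchy's formula and the residue theorem give

$$\mathbf y_T=I_-[\mathbf g]=Z\,\mathbf\Pi\tilde{\mathbf g}(\zeta_*)+I_+[\tilde{\mathbf g}]+I_-[\mathbf g-\tilde{\mathbf g}].$$

By Lemma 8, $\|I_\pm[\mathbf v]\|_{\mathbf B}\le8Z(\zeta_*/r_\pm)^T\max_{|\zeta|=r_\pm}\|\mathbf v\|_{\mathbf B}$. We have $\zeta_*/r_+\le e^{-s_*/2}$, and $\zeta_*/r_-\le e^{2s_*}$ because $r_-\ge\frac14$. With (9) and (10), this yields

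$$\|\mathbf y_T/Z-\mathbf\Pi\mathbf x_0\|_{\mathbf B}\le m\eta^{m-1}+11e^{-s_*T/2}+8\eta^me^{2s_*T}.$$

Our parameters satisfy $2\Lambda\le s_*T\le3\Lambda$ and $\eta^{m-1}\le e^{-7\Lambda}$. Also $m\le2^{m-1}\le\eta^{-(m-1)/2}$. The right side is therefore at most

$$20e^{-\Lambda}=\chi\sqrt\epsilon\le\sqrt\epsilon\,\|\mathbf\Pi\mathbf x_0\|_{\mathbf B}.$$

Hence $\mathbf y_T\ne0$ and $\sin^2\theta(\mathbf y_T)\le\epsilon$.

Finally, $\mathbf B\mathbf x_0$ is computed once. Each of the $T+1$ steps uses one product with $\mathbf A$ and $k_{\rm in}=O(\sqrt\kappa(1+m\sqrt\Delta))$ products with $\mathbf B$. This gives the stated counts. ■

### 5.3 Feedback by Rayleigh Quotients

It remains to use the $b$ bits to reduce $\eta$.

**Proof of Theorem 1**

The lower bound is Theorem 2. For the upper bound we apply Theorem 7 with $\chi=1/\sqrt2$. If $b=0$ or $L\le\Delta^{-1/2}$, the choice $\eta=\frac14$ already gives the claim.

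Otherwise, let $j_*$ be the largest integer with $2^{j_*+1}-1\le\min\{b,L\}$. Start with $\eta=\frac14$, and do the following for $j=0,\dots,j_*$.

1. Run Algorithm 1 from $\mathbf x_0$ with the current $\hat s$, to accuracy $\epsilon_j=2^{-2^j}\Delta/20$.
2. Let $\varrho$ be the larger of $1-\Delta$ and the Rayleigh quotient $\mathbf y^\top\mathbf A\mathbf y/\mathbf y^\top\mathbf B\mathbf y$ of the output.
3. Split $[\sqrt\Delta,\sqrt{2\Delta}]$ into $2^{2^j}$ equal cells. Spend $2^j$ bits to learn the cell containing $\sqrt{1-\beta/\varrho}$, and let $\hat s$ be its midpoint.

We have $0\le\lambda_1-\varrho\le\epsilon_j$. On $[1-\Delta,1]$, the derivative of $\sqrt{1-\beta/\lambda}$ is at most $1/(2\sqrt\Delta)$. After stage $j$, therefore,

$$|\hat s-s_*|\le\Big(\frac{\sqrt2-1}2+\frac1{40}\Big)2^{-2^j}\sqrt\Delta,$$

so (7) holds with $\eta=2^{-2^j-2}$. The stages use at most $b$ bits in total.

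Since $\log\frac1\Delta\le2\log L$, stage $j$ runs with $\Lambda=O(2^j+\log L)$ and $\log\frac1\eta=\Omega(2^j)$. Its cost is

$$O\Big(\sqrt{\kappa/\Delta}\,(2^j+\log L)+\sqrt\kappa\,(2^j+2^{-j}\log^2L)\Big),$$

and these costs sum to $O(\sqrt{\kappa/\Delta}\,L)$. A final run to accuracy $\epsilon$ has $\log\frac1\eta=\Omega(\min\{b,L\}+1)$, and Theorem 7 gives the claimed bound. ■

## 6. Conclusion

Under the spectral promise (2) and a warm start, we have determined up to constants how feedback affects the number of products needed for a leading generalized eigenvector. The rate of Xu and Li (2021) needs no feedback while $\log\frac1\epsilon=O(\Delta^{-1/2})$. At higher accuracy it needs a number of bits of order $\sqrt\Delta\log\frac1\epsilon$, and that many suffice.

The results count products in exact arithmetic. We have not studied the rounding behavior or the practical speed of Algorithm 1, which also stores earlier iterates. The lower bound measures feedback in bits, so it does not cover methods that read a bounded number of exact real inner products. Whether such methods can converge linearly is left open.

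## Appendix

We use twice the following identity, valid for all vectors $\mathbf f,\mathbf g$:

$$\|\mathbf f-a\mathbf g\|^2-\|a\mathbf f-\mathbf g\|^2=\delta\,(\|\mathbf f\|^2-\|\mathbf g\|^2). \tag{11}$$

**Proof of Lemma 3**

*Part 1.* Let $\mathbf D=\mathbf I-a\mathbf S_0^\top$. Then

$$\tfrac\delta2\|\mathbf v\|\le(1-a)\|\mathbf v\|\le\|\mathbf D\mathbf v\|\le(1+a)\|\mathbf v\|.$$

Since $\|\mathbf S_0^\top\mathbf v\|^2+\|\mathbf S_1^\top\mathbf v\|^2\le\|\mathbf v\|^2$, identity (11) with $\mathbf f=\mathbf v$ and $\mathbf g=\mathbf S_0^\top\mathbf v$ gives

$$\delta\|\mathbf S_1^\top\mathbf v\|^2\le\|\mathbf D\mathbf v\|^2. \tag{12}$$

Hence $2\tau\delta^{3/2}|\mathbf v^\top\mathbf S_1\mathbf v|\le4\tau\|\mathbf D\mathbf v\|^2$. For $\tau\le\frac1{28}$, it follows that

$$\tfrac67\|\mathbf D\mathbf v\|^2\le\|\mathbf v\|_{\mathbf B}^2\le\tfrac87\|\mathbf D\mathbf v\|^2. \tag{13}$$

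The condition number is at most $\frac43\big(\frac{1+a}{1-a}\big)^2=\kappa$, and $\|\mathbf v\|_{\mathbf B}\ge\frac\delta3\|\mathbf v\|$.

*Parts 2 and 3.* The $O(\cdot)$ terms below are uniform in $\delta\in(0,1)$ and in $u,u'$. Primes refer to the parameter $u'$. We have $z_0=a(1+O(\tau^2\delta))$ and $z_1=O(\tau\sqrt\delta)$. For small $\tau$, it follows that $\mathbf x_u\in\mathcal F$ and

$$\mathbf x_{u'}^\top\mathbf x_u=\frac1{1-z_0z_0'-z_1z_1'}=\frac{1+O(\tau^2)}\delta. \tag{14}$$

Also $\ell_u=\frac u{u-1}+O(\tau^2)$, and $\frac u{u-1}\in[3.22,3.5]$. So $\ell_u\in(3.2,3.6)$ for small $\tau$.

The vector $\mathbf x=\mathbf x_u$ satisfies $\mathbf S_i^\top\mathbf x=z_i\mathbf x$ and $\mathbf x=\mathbf e+z_0\mathbf S_0\mathbf x+z_1\mathbf S_1\mathbf x$. Direct substitution gives

$$1-az_0=\frac{\delta(1-\omega)}{1-\delta\omega},\qquad g:=1-az_0-\tau\delta^{3/2}z_1=\delta(1-\omega). \tag{15}$$

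Therefore

$$\begin{aligned}
\mathbf B\mathbf x&=g\,\mathbf e+\big(gz_0-a(1-az_0)\big)\mathbf S_0\mathbf x+\big(gz_1-\tau\delta^{3/2}\big)\mathbf S_1\mathbf x\\
&=\delta(1-\omega)\,\mathbf e+\frac{\delta z_1}{\ell_u}\,\mathbf S_1\mathbf x=\frac1{\ell_u}\mathbf H_u\mathbf x .
\end{aligned}$$

Taking the inner product with $\mathbf x_{u'}$ and using (14), we get

$$\mathbf x_{u'}^\top\mathbf B\mathbf x_u=\delta(1-\omega)+\frac{\delta z_1z_1'}{\ell_u}\,\mathbf x_{u'}^\top\mathbf x_u=\delta(1+O(\tau^2)).$$

This and (14) prove part 2 for small $\tau$.

The operator $\mathbf H_u$ is positive semidefinite. On the hyperplane $\mathbf e^\top\mathbf v=0$, (12) and (13) give $\mathbf v^\top\mathbf H_u\mathbf v\le2\|\mathbf v\|_{\mathbf B}^2$. The spectral subspace of $(\mathbf H_u,\mathbf B)$ for $(2,\infty)$ thus has dimension at most one. This completes part 3.

*Part 4.* We have $\mathbf N_i\mathbf x=z_i\mathbf x$. By (15), $\mathbf x$ is an eigenvector of $\mathbf U_0$ and $\mathbf U_1$ with respective eigenvalues

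$$\frac{a-z_0}{1-az_0}=-\frac{a\omega}{1-\omega},\qquad \frac{\sqrt\delta\,z_1}{1-az_0}=\tau u .$$

Its eigenvalue under $\mathbf X$ is $-\frac{a\omega}{1-\omega}+\tau^2u\,\frac a{1-\omega}=0$. ■

**Proof of Lemma 4**

Checking on basis vectors shows that $\mathbf N_i$ commutes with $\mathbf S_0^\top$, $\mathbf S_1^\top$ and $\mathbf S_{1-i}$, while $[\mathbf N_i,\mathbf S_i]=\mathbf e\mathbf e^\top$. Hence $[\mathbf N_i,\bar{\mathbf A}]$ and $[\mathbf N_i,\bar{\mathbf B}]$ have range in $\mathrm{span}(\mathbf e)$.

Let $\bar{\mathbf M}_j\in\{\bar{\mathbf A},\bar{\mathbf B}\}$ correspond to step $j$ of (3). Define, for $j=k,k-1,\dots,1$,

$$\mathbf L_j=c_j\mathbf I+\sum_{l>j}c_{lj}\,\mathbf L_l\bar{\mathbf M}_l,\qquad \mathcal W=\mathrm{span}\{\mathbf L_1\mathbf e,\dots,\mathbf L_k\mathbf e\}.$$

In a run on the untruncated pair $(\bar{\mathbf A},\bar{\mathbf B})$, adding vectors $\mathbf v_j$ to the responses $\mathbf r_j$ changes the output by $\sum_j\mathbf L_j\mathbf v_j$. The same holds for the truncated pair, with each $\bar{\mathbf M}_l$ truncated. Each $\mathbf L_j$ has degree less than $k$, and each factor lengthens words by at most one. Since $h\ge k$, truncation does not change $\mathbf L_j\mathbf e$.

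Let $\bar{\mathbf y}$ be the output for $t=0$. A run with any other $t$ is the run for $t=0$ with some multiple of $\mathbf e$ added to each response. Its output thus lies in $\bar{\mathbf y}+\mathcal W$.

The vectors in $\mathcal W$ are finitely supported, so it remains to prove invariance. We have

$$[\mathbf N_i,\mathbf L_j]=\sum_{l>j}c_{lj}\Big([\mathbf N_i,\mathbf L_l]\,\bar{\mathbf M}_l+\mathbf L_l\,[\mathbf N_i,\bar{\mathbf M}_l]\Big).$$

By downward induction on $j$, the range of $[\mathbf N_i,\mathbf L_j]$ lies in $\mathcal W$. As $\mathbf N_i\mathbf e=0$, we conclude that $\mathbf N_i\mathbf L_j\mathbf e=[\mathbf N_i,\mathbf L_j]\mathbf e\in\mathcal W$. ■

**Proof of Lemma 5**

For every $\mathbf f$ we have $\|\mathbf N_0\mathbf f\|^2+\|\mathbf N_1\mathbf f\|^2\le\|\mathbf f\|^2$. Identity (11) with $\mathbf f=(\mathbf I-a\mathbf N_0)^{-1}\mathbf v$ and $\mathbf g=\mathbf N_0\mathbf f$ gives

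$$\|\mathbf U_0\mathbf v\|^2+\|\mathbf U_1\mathbf v\|^2\le\|\mathbf v\|^2. \tag{16}$$

So $\mathbf U_0$ and $\mathbf U_1$ are contractions, and $\|\mathbf X\|\le1+2\tau\le2$.

Now restrict all operators to $\mathcal W$, which they leave invariant, and let $d=\dim\mathcal W$. Both $\mathbf U_1$ and $a\mathbf I-\mathbf U_0=\delta\mathbf N_0(\mathbf I-a\mathbf N_0)^{-1}$ strictly reduce the largest word length in the support of a vector. Hence $\mathbf U_0-a\mathbf I$ and $\mathbf X-a\mathbf I$ are nilpotent, and

$$\operatorname{tr}\mathbf U_0=ad,\qquad \det\mathbf X=a^d .$$

Summing (16) over an orthonormal basis of $\mathcal W$ gives

$$\|a\mathbf I-\mathbf U_0\|_F^2+\|\mathbf U_1\|_F^2=\|\mathbf U_0\|_F^2-a^2d+\|\mathbf U_1\|_F^2\le\delta d .$$

Thus $\mathbf X-\mathbf U_0=\tau\mathbf U_1(a\mathbf I-\mathbf U_0)$ has nuclear norm at most $\tau\delta d$.

The singular values satisfy $\sigma_i(\mathbf X)\le1+\sigma_i(\mathbf X-\mathbf U_0)$, so the product of the $d-q$ largest is at most $e^{\tau\delta d}$. By the hypothesis and the min-max principle, the $q$ smallest are at most $\rho$. Hence $a^d\le e^{\tau\delta d}\rho^q$, that is,

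$$q\log\frac1\rho\le d\Big(\log\frac1a+\tau\delta\Big).$$

With $K=\sqrt{3\kappa/4}$, we have $\log\frac1a\le\frac2{K-1}$ and $\delta\le\frac4K$. For $\kappa\ge2$ and $\tau\le\frac1{28}$, the last bracket is at most $13/\sqrt\kappa$. ■

**Proof of Lemma 6**

Take a $b$-bit algorithm that attains $k=Q_b(\kappa,\Delta,\epsilon)$. Let $t_0,\dots,t_k$ be the extreme points of the degree-$k$ Chebyshev polynomial of the interval $[1/\beta,\kappa]$, taking any one point if $k=0$. Let $l_i$ be the values at $1$ of the Lagrange basis polynomials of these nodes. The $l_i$ are nonzero and alternate in sign. Writing $T_k$ for the Chebyshev polynomial of $[-1,1]$, we get

$$\Gamma:=\sum_i|l_i|=T_k\Big(1+\frac{2(1/\beta-1)}{\kappa-1/\beta}\Big)\le T_k\Big(1+\frac{16\Delta}\kappa\Big)\le e^{k\sqrt{32\Delta/\kappa}}.$$

Let $\mathbf A=\mathbf I$ and fix $\mathbf x_0\ne0$. Let $\mathbf B$ have Haar-random eigenvectors and eigenvalues $1,t_0,\dots,t_k$. Choose the multiplicities so that, as $n\to\infty$, the fraction at $1$ tends to $\frac23$ and the fraction at $t_i$ tends to $|l_i|/(3\Gamma)$. Then (2) holds. Let $\mathbf\Pi_i$ be the eigenprojector of $t_i$.

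Fix the seed. The vectors $\mathbf g_j$ of its programs span a space $\mathcal G$ of dimension at most $2^b(k+1)$, which does not depend on $\mathbf B$. By the law of large numbers, the following hold with probability at least $0.9$ for large $n$, uniformly in the seed:

$$\cos^2\theta(\mathbf x_0)\ \text{is close to its limit},\qquad \|\mathbf\Pi_i\mathbf g\|^2\ge\frac{|l_i|}{6\Gamma}\|\mathbf g\|^2\quad\text{for all }\mathbf g\in\mathcal G\text{ and all }i .$$

These fractions are Euclidean weights, whereas angles are measured in the $\mathbf B$-inner product. To make the start warm, we adjust them: divide the fraction at $t_i$ by $t_i$, and give the remainder to the eigenvalue $1$. With these final multiplicities, the limit of $\cos^2\theta(\mathbf x_0)$ is at least $\frac23$. The same argument then gives, with probability at least $0.9$,

$$\cos^2\theta(\mathbf x_0)\ge\tfrac12,\qquad \|\mathbf\Pi_i\mathbf g\|_{\mathbf B}^2\ge\frac{|l_i|}{6\Gamma}\|\mathbf g\|^2\quad\text{for all }\mathbf g\in\mathcal G\text{ and all }i . \tag{17}$$

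The output of any of the programs satisfies $\mathbf\Pi\mathbf y=\mathbf\Pi\mathbf p(1)$ and $\mathbf\Pi_i\mathbf y=\mathbf\Pi_i\mathbf p(t_i)$, where $\mathbf p$ is a $\mathcal G$-valued polynomial of degree at most $k$. Lagrange interpolation, the Cauchy-Schwarz inequality and (17) give

$$\|\mathbf\Pi\mathbf y\|_{\mathbf B}^2\le\|\mathbf p(1)\|^2\le\Gamma\sum_i|l_i|\,\|\mathbf p(t_i)\|^2\le6\Gamma^2\,\|(\mathbf I-\mathbf\Pi)\mathbf y\|_{\mathbf B}^2 .$$

So under (17) the triple is an input, and either $\mathbf y=0$ or $\sin^2\theta(\mathbf y)\ge1/(7\Gamma^2)$. By averaging, there is a fixed input on which this happens with probability at least $0.9$ over the seed. Success with probability $\frac12$ therefore requires $\Gamma^2\ge1/(7\epsilon)\ge\epsilon^{-1/2}$. Hence $k\sqrt{32\Delta/\kappa}\ge L/4$, which proves the lemma. ■
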